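# ON THE STRONG MERGER OF OPEN-MINDED BAYESIANS WITH THE TRUTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sterkenburg and de Heide [13] prove that their *forward-looking* open-minded Bayesian weakly merges with the true hypothesis once it is formulated, and conjecture that it also merges strongly. We prove this conjecture as a special case of a zero–one law. If the posteriors given to new hypotheses have a finite sum, the agent's total variation distance from the truth tends to 0 when that of some formulated hypothesis does, and to 1 otherwise. The summability condition cannot be relaxed, and no scheme for generating hypotheses need be fixed in advance. We also bound the fluctuations of the distance, uniformly over all truths, hypotheses and priors, and optimally up to a constant factor.

## §1. Introduction.

A Bayesian who gives the true hypothesis positive prior probability will almost surely come to agree with it. By the theorem of Blackwell and Dubins [1], this agreement is uniform over all events, including those about the infinite future. This is *strong merger*. It is considerably more than *weak merger* [8], which concerns only the next outcome.

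The theorem assumes that the agent's hypotheses are available from the outset. The *open-minded* Bayesians of Wenmackers and Romeijn [16] instead take in hypotheses as they are proposed. Sterkenburg and de Heide [13] show that this can destroy even weak merger, because a succession of false hypotheses may keep drawing probability away from the truth. Their remedy, based on the abstention device of Chernov and Vovk [2], is a *forward-looking* agent. Their main theorem guarantees it weak merger whenever the truth is formulated.

They leave two questions about this guarantee. The first is whether it extends beyond the next outcome. They conjecture strong merger, but even merger over a fixed horizon of two outcomes is left open [13, §4.3.3]. The second is whether one must presuppose a *scheme*, a function that settles which hypotheses would be proposed, and with what weights, on every possible course of the data [13, §5].

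In this paper we answer both questions and strengthen the guarantee in three further respects. The truth need not be formulated: the agent merges exactly when one of its hypotheses does. The forward-looking constraints can be replaced by the condition that the posteriors given to new hypotheses have a finite sum, and this condition is also necessary. Finally, the convergence obeys a non-asymptotic bound. For a forward-looking agent who reserves prior mass $\tau_0$ for future hypotheses, the expected number of times that the distance from the truth moves by $\varepsilon$ is at most

$$\frac{4}{\varepsilon^2}\Big(1+\ln\frac1{1-\tau_0}\Big),$$

whatever the truth and whatever its prior.

The closest work besides [13] is the following. For a fixed countable class containing the truth, Hutter [7] proves strong merger of the most probable hypothesis, and Cohen and Hutter [3] show that the limiting posteriors sum to 1. Their arguments use a single prior over the whole class, fixed independently of the data. Vovk [15] proves a game-theoretic Blackwell–Dubins theorem: two forecasters merge strongly unless a bettor discredits one of them. That does not by itself settle our question, since his bettor can trade at a forecaster's changing long-term prices, and so can profit from the arrival of new hypotheses. Vovk also observes that the known infinite-horizon results are purely asymptotic, and asks for quantitative ones. We know of no earlier bound like the one above, even for two fixed measures.

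Section 2 describes the agents and a notion of "almost surely" that needs no scheme. Section 3 recalls the known guarantee and shows what cannot be achieved. Section 4 states the main results, Theorems 4.7 and 4.11. The longer proofs are collected in the Appendix. As in [13], our subject is the treatment of hypotheses that are supplied from outside, and we assume nothing about how they are found.

## §2. The open-minded agents.

We fix the framework (Section 2.1), describe a general open-minded agent (Section 2.2), and introduce tests (Section 2.3).

### 2.1. Formal framework: hypotheses and distances.

Let $\Omega=\{0,1\}^\omega$ carry its Borel $\sigma$-algebra $\mathfrak F$. An outcome stream $E^\omega$ has $t$-th outcome $E_t$ and initial segments $E^t$, and $[E^t]$ is the set of streams extending $E^t$. A *hypothesis* is a probability measure $H$ on $\Omega$. We write $H(E^t)$ for $H([E^t])$ and put

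$$H_t:=H(\cdot\mid E^t),$$

taking this to be the zero measure if $H(E^t)=0$. For a single outcome $e$, we abbreviate $H_t([E^te])$ to $H_t(e)$.

The data are generated by an arbitrary measure $H^*$, the *truth*. Expectations $\mathbb E$, conditional expectations $\mathbb E_s:=\mathbb E[\,\cdot\mid E^s]$ and "a.s." all refer to $H^*$. Only data with $H^*(E^t)>0$ are considered. Distance is total variation:

$$\|P-Q\|:=\sup_{A\in\mathfrak F}|P(A)-Q(A)|.$$

### 2.2. The general open-minded Bayesian.

*2.2.1. Specification.* At time $t$ the agent has a finite hypothesis set $\Theta_t$, a posterior $w_t$ over it, and the resulting belief

$$P_t:=\sum_{H\in\Theta_t}w_t(H)\,H_t .$$

These evolve by three rules.

$(t=0)$ *Initial hypotheses.* The prior $w_0$ is a strictly positive distribution over $\Theta_0$.

$(t>0)$ *Evidence.* On seeing $E_t$ the agent computes
$$w_t^-(H):=w_{t-1}(H)\,\frac{H_{t-1}(E_t)}{P_{t-1}(E_t)}.$$

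$(t>0)$ *New hypothesis.* A new hypothesis $G$ with $G(E^t)>0$ may then be added, with an *entry posterior* $w_t(G)=p_t\in(0,1)$. If none is added, $p_t:=0$. The old hypotheses receive $w_t(H):=(1-p_t)\,w_t^-(H)$.

If $P_{t-1}(E_t)=0$, all current hypotheses are refuted. By convention no more are then added, and $w$, $P$ and $p$ are zero from time $t$ on.

A hypothesis is *formulated* if it belongs to some $\Theta_s$. We say that *the truth is formulated* if some $H\in\Theta_s$ has $H_s=H^*_s$. After such a time the convention about refutation is never invoked. The quantities to be studied are

$$D_t:=\|P_t-H_t^*\|,\qquad D_t(H):=\|H_t-H_t^*\|.$$

*2.2.2. Discussion.* With no constraint on $p_t$, this is the *silent* agent of [16]. The other versions whose convergence is studied in [13] are special cases.

The *hybrid* agent takes the prior of a new hypothesis from the prior of a catch-all, and computes $p_t$ from the likelihood on the old data. The *forward-looking* agent does the same, but replaces that likelihood by the product of its own past predictive probabilities. If $\tau_t\in(0,1)$ is the catch-all's prior at time $t$, this gives $p_t=(\tau_{t-1}-\tau_t)/(1-\tau_t)$ [13, (A.28)]. Hence $1-p_t=(1-\tau_{t-1})/(1-\tau_t)$, and

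$$\sum_{t>s}p_t\le\sum_{t>s}\ln\frac1{1-p_t}\le\ln\frac1{1-\tau_s}.\tag{1}$$

The *proto-version* of the forward-looking agent requires $p_t\le c<1$ and $\sum_tp_t\le d$, for constants $c$ and $d$.

### 2.3. Schemes and tests.

An *inquiry* is any infinite run of the above procedure. It consists of the initial hypotheses and prior, the outcomes, and the new hypotheses with their entry posteriors. Its *history* at time $t$ is the part up to and including time $t$. A *scheme* (a "hypothesis and posterior scheme" in [13]) makes this history a function of $E^t$.

No single measure-1 class of streams guarantees convergence for all schemes [13, §4.1.1]. We can nevertheless dispense with schemes, by following the prequential and game-theoretic approach of Dawid [4] and Shafer and Vovk [11].

**DEFINITION 2.1.** *A* test *of $H^*$ assigns to each history a number $K_t\ge0$, with $K_0\le1$, such that $K_t$ is determined by the history at $t-1$ together with $E_t$, and its mean over $E_t$ under $H^*_{t-1}$ is at most $K_{t-1}$. A property holds* typically *if some one test is unbounded on every inquiry that lacks the property.*

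A test is the capital of a gambler who bets at the true odds and knows only what has actually been observed and proposed. Under any scheme it is a nonnegative supermartingale, and hence a.s. bounded. So *whatever holds typically holds a.s. under every scheme*.

Every test satisfies $K_t\le1/H^*(E^t)$, so a mixture $\sum_{n\ge1}2^{-n}K^n$ of tests is a test. Countably many typical properties therefore typically hold together.

## §3. The limits of truth-convergence.

We recall the known guarantee (Section 3.1), and then show that one can neither drop summability (Section 3.2) nor obtain a uniform rate (Section 3.3).

### 3.1. The known guarantee.

**DEFINITION 3.2.** *In a given inquiry, the agent* strongly merges *with the truth if $D_t\to0$. It* weakly merges *with the truth if $|P_t(1)-H_t^*(1)|\to0$.*

**THEOREM 3.3** [13, Corollaries 4.12 and 4.14]. *Under any scheme, the forward-looking agent and its proto-version a.s. weakly merge with the truth if it is formulated.*

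The proof in [13] applies the Blackwell–Dubins theorem to the *completed agent measure*

$$P^\infty(E^t):=\prod_{s=1}^{t}P_{s-1}(E_s).$$

Its conditionals agree with $P_t$ on the next outcome. On later outcomes they also reflect hypotheses that have not been proposed, and perhaps never will be. This is the obstacle to strong merger described in [13, footnote 14].

### 3.2. Divergent entry posteriors.

The counterexamples of [13] use entry posteriors that do not tend to zero. In fact any divergent series can be exploited, whatever the truth.

**PROPOSITION 3.4.** *Let $H^*$ be any measure, and $p$ any function from nonempty finite sequences to $[0,1)$. There is a scheme with $\Theta_0=\{H^*\}$ and $p_t=p(E^t)$ such that, on every stream with $\sum_tp_t=\infty$,*
$$\limsup_t|P_t(1)-H^*_t(1)|\ge\tfrac12.$$

*Proof.* Given in Appendix 6.2. □

The hypotheses in that scheme are designed to mislead. If the truth is sufficiently noisy, divergence harms its posterior however the hypotheses are chosen.

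**PROPOSITION 3.5.** *Suppose all one-step probabilities of $H^*$ are at least $\eta>0$. Then typically, if the truth is formulated as a hypothesis $H$ and $\sum_tp_t=\infty$, we have $\liminf_t w_t(H)=0$.*

*Proof.* Given in Appendix 6.3. □

### 3.3. The absence of a rate.

Even for a standard Bayesian, no bound in terms of the prior limits the time spent far from the truth (compare [7, §2]).

**EXAMPLE 3.6.** *Let $H^*$ be the fair coin. Let $G$ agree with it on the first $n$ outcomes and be Bernoulli-$1/3$ afterwards. With equal priors and no new hypotheses, $D_t=1/2$ for all $t\le n$.*

Our quantitative result will therefore bound how much the distance moves.

## §4. Strong open-minded truth-convergence.

We first determine the limit of $D_t$ (Section 4.1), and then bound its fluctuations (Section 4.2).

### 4.1. A zero–one law.

*4.1.1. Statement.* Call a hypothesis $H$ *adequate* in an inquiry if $D_t(H)\to0$ on its outcome stream. A formulation of the truth is always adequate. Other hypotheses may be adequate on some streams and not on others.

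**THEOREM 4.7.** *For every measure $H^*$, the following hold typically.*

*(a) For every formulated $H$, the distance $D_t(H)$ tends to 0 or to 1.*

*(b) If no formulated hypothesis is adequate, then $D_t\to1$. Indeed, the distance from $H_t^*$ to the convex hull of $\{H_t:H\in\Theta_t\}$ tends to 1.*

*(c) If some formulated hypothesis is adequate and $\sum_tp_t<\infty$, then*
$$D_t\le\sum_{H\in\Theta_t}w_t(H)\,D_t(H)\longrightarrow0 .$$
*Moreover, $w_t$ converges in $\ell^1$ to a probability distribution whose support is exactly the set of adequate formulated hypotheses.*

*Proof.* Given in Appendix 6.4. □

The idea behind (c) is to treat each new hypothesis as an investment, whose value follows its likelihood ratio against the truth. Summable entry posteriors make the total cost finite. If late hypotheses kept acquiring substantial weight, a gambler could sell them each time and collect an infinite return on that cost. So a finite set of hypotheses permanently holds almost all of the posterior. This argument uses only the hypotheses actually proposed, which is how it avoids the obstacle of Section 3.1.

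*4.1.2. Consequences.* Both forward-looking versions have $\sum_tp_t<\infty$ in every inquiry. The conjecture of [13] follows.

**COROLLARY 4.8.** *For the forward-looking agent and its proto-version, typically, and hence a.s. under every scheme,*
$$\text{the truth is formulated}\ \Longrightarrow\ \sup_{A\in\mathfrak F}|P_t(A)-H^*(A\mid E^t)|\to0 .$$
*More exactly, this distance tends to 0 if some formulated hypothesis is adequate, and to 1 otherwise.*

The summability condition is exact, in two senses.

**COROLLARY 4.9.** *(a) For $H^*$ and $p$ as in Proposition 3.4, the following are equivalent:*

1. *$\sum_tp(E^t)<\infty$ a.s.;*
2. *every scheme with $H^*\in\Theta_0$ and $p_t=p(E^t)$ yields strong merger a.s.;*
3. *every such scheme yields weak merger a.s.*

*(b) Let $H^*$ be Bernoulli with parameter in $(0,1)$. Consider inquiries whose hypotheses are Bernoulli from their time of entry, with distinct parameters. Typically, the agent in such an inquiry strongly merges if and only if the truth is formulated and $\sum_tp_t<\infty$.*

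*Proof.* (a) Theorem 4.7 gives 1 ⇒ 2, the implication 2 ⇒ 3 is trivial, and Proposition 3.4 gives 3 ⇒ 1.

(b) Distinct Bernoulli measures are mutually singular. So $1-D_t$ is the posterior of the true parameter, or 0 while that parameter is unformulated. Apply Theorem 4.7 and Proposition 3.5. □

*4.1.3. Discussion.* By parts (b) and (c) of the theorem, the forward-looking agent makes the best asymptotic use of what it is offered. When it fails to merge strongly, so does every other weighting of the same hypotheses. Part (c) also supplies a form of posterior concentration, a property set aside in [13, footnote 5]. Several hypotheses may survive, but the survivors are precisely those that come to agree with the truth.

The theorem also applies to some agents who count old evidence in full.

**EXAMPLE 4.10.** *Let $\pi$ be a positive weight function of total mass at most 1 on a countable class containing $H^*$. Suppose a hybrid agent receives hypotheses from this class by an arbitrary scheme, and always gives $H$ the unconditional prior $\pi(H)$. If $H$ enters at a time $t$ after $H^*$, then*
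$$p_t\le\frac{\pi(H)}{\pi(H^*)}\cdot\frac{H(E^t)}{H^*(E^t)}.$$
*The last ratio, evaluated at the entry time of $H$ and taken as 0 if $H$ never enters, has expectation at most 1. So a.s., if $H^*$ enters, then $\sum_tp_t<\infty$ and the agent strongly merges.*

This example is close to the setting of [3, 7]. It shows that the hybrid agent's failure requires priors that depend on the data. Data-dependent selection from a class with fixed priors does no harm.

### 4.2. A uniform bound on fluctuations.

*4.2.1. Statement.* Define the *cost* of an entry posterior by $\lambda(p):=2(1-\sqrt{1-p})$, so that

$$p\le\lambda(p)\le\min\Big\{2p,\ \ln\frac1{1-p}\Big\}.$$

Given a scheme, let $\Lambda_s:=\mathbb E_s\sum_{t>s}\lambda(p_t)$ be the expected remaining cost. For the forward-looking agent, (1) gives $\Lambda_s\le\ln(1/(1-\tau_s))$. For the proto-version, $\Lambda_s\le2d$.

**THEOREM 4.11.** *Take any measure $H^*$, any scheme and any $E^s$.*

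*(a) For all bounded stopping times $s\le\sigma_0\le\dots\le\sigma_n$,*
$$\mathbb E_s\sum_{k=1}^n(D_{\sigma_k}-D_{\sigma_{k-1}})^2\le4\big(\min\{1,2D_s\}+\Lambda_s\big).$$

*(b) For every $\varepsilon>0$,*
$$H^*_s\big(D_t\ge\varepsilon\text{ for some }t\ge s\big)\le\frac{4D_s+2\Lambda_s}{\varepsilon}.$$

*Proof.* Given in Appendix 6.5. □

To count fluctuations, put $\sigma_0:=0$ and let $\sigma_{k+1}$ be the first $t>\sigma_k$ with $|D_t-D_{\sigma_k}|\ge\varepsilon$. Let $N_\varepsilon$ be the number of $k\ge1$ for which $\sigma_k$ is finite.

**COROLLARY 4.12.** *Put $B:=4\varepsilon^{-2}\big(1+\ln\frac1{1-\tau_0}\big)$. For the forward-looking agent, under any truth and any scheme,*
$$\mathbb E N_\varepsilon\le B,\qquad H^*\big(N_\varepsilon\ge k\lceil2B\rceil\big)\le2^{-k}\quad(k\ge1).$$

*Proof.* Apply Theorem 4.11(a) to the times $\min\{\sigma_k,n\}$ and let $n\to\infty$. This gives the first bound. Started at any data sequence where some $\sigma_j$ occurs, the same argument bounds the expected number of further fluctuations by $B$. By Markov's inequality, $\lceil2B\rceil$ further fluctuations then have conditional probability at most $1/2$. Iterating gives the second bound. □

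The joint dependence on $\varepsilon$ and $\tau_0$ is optimal, already for coin tossing.

**PROPOSITION 4.13.** *Let $H^*$ be the fair coin, $\tau_0\in(0,1)$ and $0<\varepsilon\le1/50$. There is a forward-looking scheme with $H^*\in\Theta_0$, whose hypotheses are Bernoulli from their time of entry, such that*
$$\mathbb EN_\varepsilon\ge10^{-6}\,\varepsilon^{-2}\Big(1+\ln\frac1{1-\tau_0}\Big).$$

*Proof.* Given in Appendix 6.6. □

*4.2.2. Discussion.* Take one initial hypothesis $P$ and no new ones. Theorem 4.11(a) then says that, for *any* two measures, the process $\|P(\cdot\mid E^t)-H^*(\cdot\mid E^t)\|$ has expected quadratic variation at most 4 along any increasing sequence of bounded stopping times. No absolute continuity is assumed. This is a non-asymptotic form of the Blackwell–Dubins theorem, though not the bound on a bettor's capital that [15] envisages.

Bounds on changes of mind are familiar for an agent's probability of one fixed event, which is a martingale under the agent's own measure (see [9]). The distance $D_t$ is a supremum over all events, and it is evaluated under a different measure. Our proof controls it by an auxiliary bounded process, which is a submartingale up to the costs $\lambda(p_t)$. The idea of seeking such a process was suggested by Rouchon's theorem [10] that the fidelity between a true and a misinitialized filter is a submartingale.

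## §5. Conclusion.

The forward-looking open-minded Bayesian has the full classical guarantee of strong merger. The feature responsible is the summability of its entry posteriors, and nothing weaker will do if the proposed hypotheses are unrestricted. The guarantee needs neither an exact formulation of the truth nor a scheme fixed beforehand. In the worst case, reserving mass $\tau_0$ for new hypotheses adds on the order of $\varepsilon^{-2}\ln(1/(1-\tau_0))$ fluctuations to the bound of order $\varepsilon^{-2}$ for a standard Bayesian.

Some questions remain. We have not determined the best constant in Theorem 4.11(a). The threshold for weak merger may be different within special classes of hypotheses. Finally, like [13], we have left aside the question of when an agent should admit a new hypothesis.

## §6. Appendix: Constructions and proofs.

### 6.1. Notation and standard facts.

Put $L^H_t:=H(E^t)/H^*(E^t)$ and $L^H:=\liminf_tL^H_t$, with $L^H:=0$ on streams that have an $H^*$-null initial segment. We use three standard facts.

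**(F1)** Almost surely $L_t^H\to L^H<\infty$, and $L^H$ is a density of the absolutely continuous part of $H$ with respect to $H^*$ [5, Ch. VII, §8].

**(F2)** If uniformly bounded Borel functions $f_t$ converge a.s. to $f$, then $\mathbb E_tf_t\to f$ a.s. [1, Theorem 2]. In particular, $H^*_t(A)\to\mathbf 1_A$ a.s. for each $A\in\mathfrak F$.

**(F3)** Let $Q$ be a probability measure, and $P$ a probability measure or zero. If $X$ is the $Q$-density of the absolutely continuous part of $P$, then $1-\|P-Q\|=\int\min\{1,X\}\,dQ$.

We also rescale the posteriors. Define

$$Z_t:=\frac{P^\infty(E^t)}{H^*(E^t)},\qquad T_t:=\frac{Z_t}{\prod_{s=1}^t(1-p_s)},\qquad V_t(H):=T_t\,w_t(H),\qquad v_t:=p_tT_t .$$

Here $w_t(H)=0$ for $H\notin\Theta_t$. The process $Z$ is a test, $T_0=1$, and $T_t=\sum_HV_t(H)$. A hypothesis entering at time $t$ has $V_t(H)=v_t$. The updating rules give

$$V_t(H)=V_{t-1}(H)\,\frac{H_{t-1}(E_t)}{H^*_{t-1}(E_t)}\qquad(H\in\Theta_{t-1})\tag{A.1}$$

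and, as an inequality between measures,

$$P_{t-1}(E_t)\,P_t\ge(1-p_t)\,P_{t-1}(\cdot\cap[E^t]).\tag{A.2}$$

Both remain valid when all hypotheses have been refuted, since both sides are then zero.

### 6.2. Proof of Proposition 3.4.

Along any stream put $s_0:=0$, and let $s_{k+1}$ be the least $t>s_k$, if there is one, with

$$\prod_{s_k<u\le t}(1-p(E^u))\le2^{-k-1}.$$

Call the sequences $E^{s_k}$ with $k\ge1$ *checkpoints*. Whether a finite sequence is a checkpoint depends only on that sequence.

If $p(E^u)>0$, introduce at $E^u$ a hypothesis $G$ whose one-step probabilities from $E^u$ onward are those of $H^*$, with one exception. At the first checkpoint reached, which may be $E^u$ itself, $G$ gives probability 1 to the outcome that is less likely under $H^*$ (to 0 in a tie). After $H^*$-null sequences its predictions are arbitrary. The value $G(E^u)\in(0,1)$ plays no role, and we choose it so that $G$ differs from the earlier hypotheses.

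On a stream with $\sum_tp_t=\infty$, every $s_k$ is finite. Updating on $E_{s_k+1}$ only redistributes weight within $\Theta_{s_k}$. For $s_k<t<s_{k+1}$, all unrefuted members of $\Theta_t$ predict the next outcome as $H^*$ does, so updating on $E_{t+1}$ changes no weight. Hence

$$w_{s_{k+1}}(\Theta_{s_k})=\prod_{s_k<u\le s_{k+1}}(1-p_u)\le2^{-k-1}.$$

At time $s_{k+1}$, all the remaining weight lies on hypotheses that are certain of one and the same outcome, whose true probability is at most $1/2$. The agent's one-step error is therefore at least $1/2-2^{-k-1}$. □

### 6.3. Proof of Proposition 3.5.

We compensate $T_t$ in the way familiar for the Shiryaev–Roberts statistic of change detection (see [12] for its origin). Put $M_t:=T_t-\sum_{s=1}^tv_s$. Since

$$T_t-v_t=T_{t-1}\,\frac{P_{t-1}(E_t)}{H^*_{t-1}(E_t)},$$

the value $M_t$ is determined by the history at $t-1$ and $E_t$. Both outcomes have positive true probability, so the conditional mean of $M_t$ is exactly $M_{t-1}$.

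Fix an integer $m\ge1$, and let $\rho$ be the first time with $T_\rho>m$. For $1\le t\le\rho$ we have $M_t\le T_t-v_t\le m/\eta$. Therefore

$$K_t:=1-\frac{\eta}{m}\,M_{\min\{t,\rho\}}$$

is a test. If $T_t\le m$ for all $t$, then $K_t\ge(\eta/m)\sum_{s\le t}v_s$. Taking all $m$ together, we find that typically

$$\sup_tT_t<\infty\ \Longrightarrow\ \sum_tv_t<\infty .$$

Now suppose the truth is formulated as $H$. By (A.1), $V_t(H)$ is from then on a constant $v^*>0$. Thus $T_t\ge v^*$ and $v_t\ge p_tv^*$. If $\sum_tp_t=\infty$, then $\sum_tv_t=\infty$, so $T_t$ is unbounded. Hence $w_t(H)=v^*/T_t$ has lower limit 0. □

### 6.4. Proof of Theorem 4.7.

We first treat hypotheses one at a time (Lemmas 6.14 and 6.15), and then control all late hypotheses together (Lemma 6.16). The convergence to 0 in the first lemma is due to Hutter [7, Lemma 3].

**LEMMA 6.14.** *For each measure $H$, a.s., $D_t(H)\to0$ if $L^H>0$, and $D_t(H)\to1$ if $L^H=0$.*

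*Proof.* By (F1) and (F3),
$$1-D_t(H)=\mathbb E_t\min\{1,L^H/L^H_t\},$$
where the ratio is read as 0 if $L_t^H=0$. The integrand converges a.s. to the indicator of $\{L^H>0\}$. Apply (F2). □

The next lemma is Ville's construction [14], started at an arbitrary time.

**LEMMA 6.15.** *Assign an $H^*$-null Borel set to each history. Typically, the outcome stream avoids all the sets assigned to the histories of the inquiry.*

*Proof.* It suffices to treat one time $s$. Let $N$ be the set assigned to the history at $s$, and choose open sets $U_n\supseteq N$ with $H^*_s(U_n)\le2^{-n}$. Put $K_t:=1$ for $t\le s$, and $K_t:=\sum_{n\ge1}H_t^*(U_n)$ for $t>s$. This is a test. If the stream lies in $N$, each summand eventually equals 1, so $K_t\to\infty$. □

The following lemma is the main step. Its strategy of repeated selling is in the spirit of Doob's upcrossing argument [5].

**LEMMA 6.16.** *Typically, if $\sum_tp_t<\infty$, then for every $\varepsilon>0$ there is an $s$ such that*
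$$\sum_{H\in\Theta_t\setminus\Theta_s}V_t(H)<\varepsilon\quad\text{for all }t\ge s.$$

*Proof.* Typically $Z_t$ is bounded. If $\sum_tp_t<\infty$, then $\prod_t(1-p_t)>0$, because each $p_t<1$. So $T_t$ is bounded and $\sum_tv_t<\infty$.

Fix integers $m,n\ge1$. Put $s_0:=0$, and let $s_{k+1}$ be the first $t>s_k$ at which

$$R^k_t:=\sum_{H\in\Theta_t\setminus\Theta_{s_k}}V_t(H)\ge\frac1n,$$

with $s_{k+1}:=\infty$ if there is none. Consider a gambler who starts with $C_0:=m$, buys each new hypothesis for $v_t$, and sells all holdings at each $s_k$. For $s_k<t\le s_{k+1}$ the capital is

$$C_t:=m-\sum_{u=1}^tv_u+\sum_{j<k}R^j_{s_{j+1}}+R^k_t .$$

The purchase at time $t$ cancels in this expression, leaving

$$C_t-C_{t-1}=\sum_{H\in\Theta_{t-1}\setminus\Theta_{s_k}}\big(V_t(H)-V_{t-1}(H)\big).$$

By (A.1), this increment is determined by the history at $t-1$ and $E_t$, and has nonpositive conditional mean.

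Let $\rho$ be the first time with $\sum_{u\le\rho}v_u>m$. Since $R^k_t\ge v_t$, we have $C_t\ge m-\sum_{u<t}v_u\ge0$ for $t\le\rho$. So $C_{\min\{t,\rho\}}/m$ is a test.

In an inquiry with $\sum_tv_t\le m$, we have $\rho=\infty$, and $C_{s_k}\ge k/n$ for each finite $s_k$. If the test is bounded, there is therefore a last finite $s_k$, and $R^k_t<1/n$ for all $t\ge s_k$. Taking all $m$ and $n$ together proves the lemma. □

*Proof of part (a).* Put $A_s:=\bigcup_{H\in\Theta_s}\{L^H>0\}$. This Borel set is determined by the history at $s$. Assign to that history the union of the exceptional null sets of (F1) and Lemma 6.14 for each $H\in\Theta_s$, and of (F2) for $A_s$. By Lemma 6.15, the following hold typically on the actual stream:

- for each formulated $H$, we have $L^H_t\to L^H<\infty$, and $D_t(H)$ tends to 0 if $L^H>0$ and to 1 if $L^H=0$;
- for each $s$, we have $H^*_t(A_s)\to\mathbf 1_{A_s}(E^\omega)$ as $t\to\infty$.

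This proves (a). In the remaining parts we assume these properties, so that a formulated $H$ is adequate exactly when $L^H>0$.

*Proof of part (b).* By (F1), each $H$ is concentrated on the union of $\{L^H>0\}$ and an $H^*$-null set. So every convex combination $P$ of the measures $H_t$, $H\in\Theta_t$, satisfies

$$\|P-H_t^*\|\ge1-H^*_t(A_t).$$

It remains to show that typically $H_t^*(A_t)\to0$ if the stream lies in no $A_s$. We use a strategy of waiting and betting, similar in form to that of [15, §4.1].

Fix a rational $\varepsilon\in(0,1)$ and start with capital 1. Keep the capital constant until a time $s$ with $H_s^*(A_s)\ge\varepsilon$. Then put

$$K_t:=K_s\,\frac{1-H_t^*(A_s)}{1-\varepsilon}\qquad(t>s),$$

until $K_t\ge(1+\varepsilon)K_s$, and then resume waiting. This is a test, because $1-H^*_s(A_s)\le1-\varepsilon$.

If the stream lies in no $A_s$, every betting round ends, since $H_t^*(A_s)\to0$ and $1/(1-\varepsilon)>1+\varepsilon$. So the test is unbounded if $H^*_t(A_t)\ge\varepsilon$ infinitely often. Taking all $\varepsilon$ together proves (b).

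*Proof of part (c).* If $H$ enters at time $s\ge0$, then (A.1) gives

$$V_t(H)=V_s(H)\,\frac{L^H_t}{L^H_s}\longrightarrow V_\infty(H):=V_s(H)\,\frac{L^H}{L^H_s}.$$

This limit is finite, and it is positive exactly when $H$ is adequate.

Given $\varepsilon>0$, take $s$ from Lemma 6.16. By Fatou's lemma, the mass of $V_\infty$ outside $\Theta_s$ is at most $\varepsilon$. As $\Theta_s$ is finite,

$$\limsup_t\sum_H|V_t(H)-V_\infty(H)|\le2\varepsilon,$$

where the sum ranges over all formulated hypotheses. Hence $V_t\to V_\infty$ in $\ell^1$, and $T_t\to T_\infty:=\sum_HV_\infty(H)<\infty$. Some hypothesis is adequate, so $T_\infty>0$. Thus $w_t\to w_\infty:=V_\infty/T_\infty$ in $\ell^1$, and $w_\infty$ has the stated support. Finally, by convexity,

$$D_t\le\sum_Hw_t(H)D_t(H)\le\sum_H|w_t(H)-w_\infty(H)|+\sum_Hw_\infty(H)D_t(H).$$

The last sum tends to 0 by dominated convergence. □

### 6.5. Proof of Theorem 4.11.

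Fix a scheme. Let $Y_t$ be the square root of the density of the absolutely continuous part of $P_t$ with respect to $H_t^*$. Then $\int Y_t^2\,dH_t^*\le1$, and so $\int Y_t\,dH^*_t\le1$.

We work in $L^2(0,\infty)$ with Lebesgue measure, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|_2$. Define

$$S_t(u):=H_t^*(Y_t>u),\qquad\Psi_t:=|S_t|_2^2,\qquad j(u):=2u\,\mathbf 1_{\{u\le1\}} .$$

By Fubini's theorem, the inner product of the survival functions of two independent nonnegative variables is the expectation of their minimum. Together with (F3), this gives

$$\Psi_t=\iint\min\{Y_t(\omega),Y_t(\omega')\}\,dH_t^*(\omega)\,dH_t^*(\omega')\in[0,1],\qquad 1-D_t=\langle j,S_t\rangle .\tag{A.3}$$

Note also that $|j|_2^2=4/3$. We show that $1-\Psi_t$ is comparable to $D_t$ (Lemma 6.17), and that any movement of $D_t$ forces an expected increase of $\Psi_t$, up to the costs of new hypotheses (Lemma 6.18).

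**LEMMA 6.17.** $\ D_t/2\le1-\Psi_t\le\min\{1,2D_t\}$.

*Proof.* Let $Y,Y'$ be independent with the law of $Y_t$ under $H^*_t$, and write $\mathrm E$ for their expectation. Since $\min\{Y,Y'\}\ge\min\{Y^2,1\}\min\{Y'^2,1\}$, we have $\Psi_t\ge(1-D_t)^2$. This gives the upper bound.

For the lower bound put $\mu:=\mathrm EY\le1$, so that $\Psi_t=\mu-\frac12\mathrm E|Y-Y'|$. Using Jensen's inequality in the last line,

$$\begin{aligned}
D_t=\mathrm E(1-Y^2)_+&\le2\,\mathrm E(1-Y)_+\\
&\le2(1-\mu)+2\,\mathrm E(\mu-Y)_+=2(1-\mu)+\mathrm E|Y-\mu|\\
&\le2(1-\mu)+\mathrm E|Y-Y'|=2(1-\Psi_t).\qquad\square
\end{aligned}$$

**LEMMA 6.18.** *For every $E^s$ and every bounded stopping time $\sigma\ge s$,*
$$\mathbb E_s(D_\sigma-D_s)^2\le4\,\mathbb E_s\Big[\Psi_\sigma-\Psi_s+\sum_{s<t\le\sigma}\lambda(p_t)\Big].\tag{A.4}$$

*Proof.* Define the following functions of $E^\sigma$:

$$\kappa:=\prod_{s<t\le\sigma}(1-p_t),\qquad r:=\Big(\prod_{s<t\le\sigma}\frac{P_{t-1}(E_t)}{H^*_{t-1}(E_t)}\Big)^{1/2}.$$

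Optional stopping gives $\mathbb E_sr^2\le1$. Iterating (A.2) gives

$$\Big(\prod_{s<t\le\sigma}P_{t-1}(E_t)\Big)P_\sigma\ge\kappa\,P_s(\cdot\cap[E^\sigma]).$$

On $[E^\sigma]$, the measure $H^*_s$ equals $H^*_\sigma$ multiplied by $\prod_{s<t\le\sigma}H^*_{t-1}(E_t)$. Comparing absolutely continuous parts therefore yields

$$r\,Y_\sigma\ge\sqrt\kappa\;Y_s\qquad H^*_\sigma\text{-a.s.}\tag{A.5}$$

For $x\ge0$ put $S^x(u):=x\,S_s(xu)$. Then $S^1=S_s$ and $|S^x|_2^2=x\Psi_s$. We compare $S_\sigma$ with $S_s$ by way of $S^r$.

*Step 1: from $S_\sigma$ to $S^r$.* By Fubini's theorem and (A.5),

$$\langle S_\sigma,S^r\rangle=\iint\min\{rY_\sigma(\omega),Y_s(\omega')\}\,dH^*_\sigma(\omega)\,dH_s^*(\omega')\ge\sqrt\kappa\,I,$$

where

$$I:=\iint\min\{Y_s(\omega),Y_s(\omega')\}\,dH^*_\sigma(\omega)\,dH_s^*(\omega').$$

We have $I\le\int Y_s\,dH^*_s\le1$, so $\sqrt\kappa\,I\ge I-(1-\sqrt\kappa)$. Also $\mathbb E_sI=\Psi_s$, because $H^*_\sigma$ averages to $H^*_s$. Expanding the square, we obtain

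$$\mathbb E_s|S_\sigma-S^r|_2^2\le\mathbb E_s\Psi_\sigma-2\Psi_s+2\,\mathbb E_s(1-\sqrt\kappa)+\Psi_s\,\mathbb E_sr .$$

Now $\mathbb E_sr^2\le1$ implies $\frac12\mathbb E_s(1-r)^2\le1-\mathbb E_sr$. Further, $2(1-\sqrt\kappa)\le\sum_{s<t\le\sigma}\lambda(p_t)$, since $1-\prod x_i\le\sum(1-x_i)$ for $x_i\in[0,1]$. Consequently

$$\mathbb E_s\Big[|S_\sigma-S^r|_2^2+\tfrac12(1-r)^2\Psi_s\Big]\le\mathbb E_s\Big[\Psi_\sigma-\Psi_s+\sum_{s<t\le\sigma}\lambda(p_t)\Big].\tag{A.6}$$

*Step 2: from $S^r$ to $S_s$.* Put $\varphi(x):=\langle j,S^x\rangle$. By the Cauchy–Schwarz inequality, $0\le\varphi(x)\le|j|_2\sqrt{x\Psi_s}$. For $x>0$, a change of variable gives

$$\varphi(x)=\frac1x\int_0^x2u\,S_s(u)\,du=\int\min\{Y_s^2/x,\ x\}\,dH^*_s .$$

If $x\ge1$, this formula shows that $\varphi(1)/x\le\varphi(x)\le x\varphi(1)$. Hence $|\varphi(x)-\varphi(1)|\le(x-1)\varphi(1)$.

If $0<x\le1$, it shows that $x\varphi(1)\le\varphi(x)$ and $x\varphi(x)\le\varphi(1)$. Hence $|\varphi(x)-\varphi(1)|\le(1-x)\max\{\varphi(x),\varphi(1)\}$, which also holds at $x=0$.

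In all cases, therefore,

$$|\varphi(x)-\varphi(1)|\le|j|_2\,|1-x|\sqrt{\Psi_s}.\tag{A.7}$$

*Step 3: combination.* By (A.3),
$$D_s-D_\sigma=\langle j,S_\sigma-S^r\rangle+\varphi(r)-\varphi(1).$$
Use Cauchy–Schwarz, (A.7), and the inequality $(a+b)^2\le3(a^2+b^2/2)$ to get

$$(D_\sigma-D_s)^2\le\tfrac43\Big(|S_\sigma-S^r|_2+|1-r|\sqrt{\Psi_s}\Big)^2\le4\Big(|S_\sigma-S^r|_2^2+\tfrac12(1-r)^2\Psi_s\Big).$$

Taking expectations and applying (A.6) proves (A.4). □

*Proof of part (a).* We may assume $\sigma_0=s$, since inserting $s$ at the front only adds a nonnegative term. Apply (A.4) at each possible value of $E^{\sigma_{k-1}}$, with stopping time $\sigma_k$. Then average and sum over $k$. The terms in $\Psi$ telescope and $\Psi_{\sigma_n}\le1$, so the total is at most $4(1-\Psi_s+\Lambda_s)$. Lemma 6.17 gives the claim.

*Proof of part (b).* The right-hand side of (A.4) is nonnegative. With Lemma 6.17, this shows that every bounded stopping time $\sigma\ge s$ satisfies

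$$\mathbb E_sD_\sigma\le2\,\mathbb E_s(1-\Psi_\sigma)\le2(1-\Psi_s+\Lambda_s)\le4D_s+2\Lambda_s .$$

Let $\sigma$ be the first $t\ge s$ with $D_t\ge\varepsilon$, truncated at $n\ge s$. Apply Markov's inequality and let $n\to\infty$. □

### 6.6. Proof of Proposition 4.13.

Let $n\ge0$ be the largest integer with $2^n(1-\tau_0)<1$. Then $n+1\ge\log_2\frac1{1-\tau_0}$, and so

$$n+1\ge\tfrac12\Big(1+\ln\frac1{1-\tau_0}\Big).\tag{A.8}$$

An entry posterior of $1/2$ doubles $1-\tau_t$, so the forward-looking agent can afford $n$ such entries.

Put $\delta:=20\varepsilon\le2/5$. Let $G^0,\dots,G^n$ be Bernoulli with parameters $(1+\delta_i)/2$, for distinct $\delta_i\in[\delta,2\delta]$. Start with equal priors on $H^*$ and $G^0$. Write $O_t$ for the posterior odds against $H^*$. By mutual singularity, $D_t=O_t/(1+O_t)$.

Each outcome multiplies the odds by $1\pm\bar\delta$, where the sign is fair and $\bar\delta\in[\delta,2\delta]$ is determined by the past. An entry with posterior $1/2$ turns odds $O$ into $2O+1$.

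For $1\le i\le n$, wait after the entry of $G^{i-1}$ until $O_t\le1/4$, and introduce $G^i$ one step later with posterior $1/2$. The wait is a.s. finite, since the likelihood ratio of each false Bernoulli hypothesis tends to 0. At each of the $n+1$ entry times, counting time 0, we then have $O_t\in[1,2]$.

Consider the phase from an entry time until $O_t$ first leaves $(1/2,3)$. It is a.s. finite and contains no further entry. During it, $O_t$ is a bounded martingale with increments of size at most $6\delta$, and its final displacement is at least $1/2$. By orthogonality of the increments, the expected length of the phase is at least $1/(144\delta^2)$.

A step in the phase that starts from odds $O\in(1/2,3)$ changes $D_t$ by at least

$$\frac{\delta O}{(1+O)(1+2O)}\ge\frac\delta{10}=2\varepsilon .$$

Such a step must end at one of the times $\sigma_k$ counted by $N_\varepsilon$. The $n+1$ phases are disjoint, so

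$$\mathbb EN_\varepsilon\ge\frac{n+1}{57600\,\varepsilon^2}.$$

The claim follows from (A.8). □
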